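# GLOBAL CONVERGENCE OF THE MULTIPLIER METHOD UNDER A GRADIENT STOPPING RULE WITH NONVANISHING TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hestenes–Powell method is considered for convex programs in Hilbert space that have locally Lipschitz gradients and a Kuhn–Tucker pair. There is no proximal term, and the penalty parameter is fixed. Each minimization stops when the projected gradient is at most a given multiple of the constraint residual. The multiple does not tend to zero and need not be small.

With an arbitrary inner solver this rule can cause divergence. It is shown to be safe when the minimization proceeds by suitably short projected gradient steps, begun at the previous iterate and not carried past the tolerance. The residual then decreases monotonically to zero, and the objective values tend to the optimum. If the multiplier step is damped by a factor of at most 1/2, the whole primal-dual sequence converges weakly to a Kuhn–Tucker pair. With or without damping, a Lipschitz error bound gives linear convergence for every penalty parameter and every tolerance.

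## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $X\subset H$ is nonempty, closed and convex. The functions $f_0,\dots,f_m:H\to\mathbb R$ are convex and have locally Lipschitz gradients, and $f_i$ is affine for $i>m_0$. The problem is

$$
\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in X,\quad f_i(x)\le 0\ \ (1\le i\le m_0),\quad f_i(x)=0\ \ (m_0<i\le m).
$$

With $\ell(x,y)=f_0(x)+\sum y_if_i(x)$, the dual problem (D) is to maximize $\inf_{x\in X}\ell(x,y)$ subject to $y_i\ge0$ for $i\le m_0$. We assume that the set $Z$ of Kuhn–Tucker pairs $z=(x,y)$ is nonempty, and write $f^*$ for the optimal value.

Fix $c>0$. At the multiplier vector $y^k$, the augmented Lagrangian is

$$
F_k(x)=f_0(x)+y^k\cdot u_k(x)+\tfrac c2|u_k(x)|^2 ,
$$

where the *residual* $u_k(x)$ has components $\max\{f_i(x),-y_i^k/c\}$ for $i\le m_0$ and $f_i(x)$ for $i>m_0$. The method of Hestenes [1] and Powell [2] takes an approximate minimizer $x^{k+1}$ of $F_k$ on $X$ and puts $y^{k+1}=y^k+cu_k(x^{k+1})$.

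The practical question is when to stop minimizing. The gap $F_k(x)-\inf_XF_k$, on which the global theory of [3] rests, is usually unknown. What can be observed is

$$
|\operatorname{proj}\nabla F_k(x)|=\operatorname{dist}\big(0,\nabla F_k(x)+N_X(x)\big),
$$

where $N_X$ is the normal cone. It is natural to compare this number with $|u_k(x)|$. Polyak and Tret'yakov [5] and Bertsekas [6] justified such rules locally, under second-order conditions. To make a gradient rule globally valid, Rockafellar [3, 4] added the term $(\mu^2/2c)|x-x^k|^2$ to $F_k$ and used summable tolerances. He obtained weak convergence to a Kuhn–Tucker pair, and linear convergence under a Lipschitz condition that holds for almost all finite-dimensional problems.

Later work has supported the gradient test in other ways.

- Solodov and Svaiter [7] allow a constant relative error in the proximal point algorithm by adding a correction step.
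- Eckstein [8] and Li, Rockafellar and Sun [9] do without the proximal term by weighting the error by the size of the iterate. In [9] the weight is removed when the optimal set is bounded.
- Eckstein and Silva [10] allow a constant relative tolerance without a proximal term. Their test also involves an auxiliary sequence that accumulates past gradients. Convergence of the multipliers under that test is proved in [11].
- Dostál [12] compares gradient and residual directly for strictly convex quadratic programs, and raises the penalty when progress is insufficient.
- Tran-Dinh et al. [13] replace the test by a prescribed number of inner steps.

Here we keep the plain test and specify how the minimization is carried out. The following scheme will be called the *truncated multiplier method*. In it, $\Pi_X$ is the projection onto $X$.

> **Parameters:** $c>0$, $\ 0<\theta\le1$, $\ 0<\sigma_0\le\sigma_1\le\cdots$ with $\sigma_k\to\sigma<\infty$, and $0<\bar\tau\le \theta c/(100\sigma^2)$.
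>
> **Initial guess:** $x^0\in X$, $y^0\in\mathbb R^m$.
>
> **Inner loop:** Start from $x_0=x^k$, and stop at the first index $j=N\ge0$ with
> $$|\operatorname{proj}\nabla F_k(x_j)|\le\sigma_{k+1}|u_k(x_j)|.\tag{1}$$
> Until then take steps
> $$x_j=\Pi_X\big(x_{j-1}-\tau_j\nabla F_k(x_{j-1})\big),\qquad \bar\tau\ge\tau_1\ge\tau_2\ge\dots>0.\tag{2}$$
> With $p_j=(x_{j-1}-x_j)/\tau_j$, $\ d_j=\nabla F_k(x_j)-\nabla F_k(x_{j-1})$ and $w_j=p_j+d_j$, each step must satisfy
> $$F_k(x_{j-1})\ge F_k(x_j)+\nabla F_k(x_j)\cdot(x_{j-1}-x_j)+\tfrac12\tau_j|d_j|^2,\tag{3}$$
> $$|w_j|\ge\sigma_k|u_k(x_j)|.\tag{4}$$
>
> **Update:** $x^{k+1}=x_N$, $\quad y^{k+1}=y^k+\theta c\,u_k(x^{k+1})$.

The classical update is $\theta=1$. Condition (3) is an ordinary step size test.

Condition (4) forbids overshooting the tolerance. The vector $w_j$ belongs to $\nabla F_k(x_j)+N_X(x_j)$, and equals $\nabla F_k(x_j)$ when $X=H$. So (4) is automatic as long as (1) fails, and it only restricts the last step. One may take $\sigma_k\equiv\sigma$. Strictly increasing $\sigma_k$ are allowed so that the last step can be located by a finite bisection.

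The results hold for every $c$ and $\sigma$.

- For all $\theta\le1$, the residuals decrease to zero at a polynomial rate and $f_0(x^k)\to f^*$ (Theorem 1).
- For $\theta\le1/2$, the pairs $(x^k,y^k)$ converge weakly to a point of $Z$, and the residual is $O(k^{-1/2})$ (Theorem 2). This is the global conclusion of [4], without the proximal term and without vanishing tolerances.
- For all $\theta\le1$, a Hölder error bound gives convergence in norm. A Lipschitz error bound gives linear convergence, also in the number of gradient steps taken (Theorem 3).

We know of no earlier global theorem for general convex programs under rule (1) with fixed penalty and nonvanishing tolerance. The proofs rest on a Lyapunov function (§3) in which the tolerance $\sigma$ occupies the place held in [4] by the proximal weight $\mu$.

## 2. PERTURBED KUHN–TUCKER CONDITIONS AND GRADIENT STEPS

Two examples show why the inner solver has to be restricted. In both, $X=H$, $f_0=0$, $m=1$, $\theta=1$ and $y^0=0$.

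**Example 1.** On $\mathbb R^2$ take the constraint
$$f_1(a,b)=(1+a^2+b^2)^{1/2}-b-1\le0 .$$
The Slater condition holds. Along the parabola $f_1=1$ the gradient $\nabla f_1=(a,-2)/(b+2)$ tends to zero. So any positive tolerances for $|\nabla F_k|$, absolute or relative, can be met on that parabola. Then $f_1(x^k)=1$ for all $k\ge1$, and $y^k=kc$.

**Example 2.** Given $c$ and $\sigma_k\equiv\sigma$, take on $\mathbb R$ the constraint $ax=0$ with $a=\sigma/(2c)$. In terms of $r=cax$, rule (1) reads $|y^k+r|\le2|r|$. Suppose that $x^k$ is kept when it passes the test, and that $F_k$ is minimized exactly otherwise. The pair $(r,y)$ then runs through
$$(r,0),\quad(r,r),\quad(r,2r),\quad(-2r,0),$$
and diverges. Thus solving a subproblem more accurately than required can destroy convergence.

Define $\varphi(x,u)=f_0(x)$ if $x\in X$, $f_i(x)\le u_i$ for $1\le i\le m_0$, and $f_i(x)=u_i$ for $i>m_0$. Put $\varphi=+\infty$ otherwise. This function is closed, proper and convex, and $(x,y)\in Z$ if and only if $(0,-y)\in\partial\varphi(x,0)$. In the notation of [4], $(v,-y)\in\partial\varphi(x,u)$ means $(v,-u)\in T_S(x,y)$.

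For $x\in X$,

$$
F_k(x)=\min_u\big\{\varphi(x,u)+y^k\cdot u+\tfrac c2|u|^2\big\},\tag{5}
$$

and the minimum is attained at $u_k(x)$. Hence for $(x^*,y^*)\in Z$ and $x\in X$,

$$
F_k(x^*)\le f^*,\qquad F_k(x)\ge f^*+(y^k-y^*)\cdot u_k(x)+\tfrac c2|u_k(x)|^2 .\tag{6}
$$

The vector $\hat y=y^k+cu_k(x)$ is feasible for (D). It satisfies $\nabla F_k(x)=\nabla_x\ell(x,\hat y)$ and $\ell(x,\hat y)=f_0(x)+\hat y\cdot u_k(x)$. Therefore

$$
v\in\nabla F_k(x)+N_X(x)\ \Longrightarrow\ \big(v,\,-y^k-cu_k(x)\big)\in\partial\varphi\big(x,u_k(x)\big).\tag{7}
$$

Estimates of the next kind are known for gradient steps (compare [14]). We include the short proof.

**Proposition 1.** *Under (2) and (3), for every $x\in X$,*

$$
|x_j-x|^2-|x_{j-1}-x|^2\le2\tau_j\big(F_k(x)-F_k(x_j)\big)-\tau_j^2|w_j|^2 .\tag{8}
$$

*Moreover,*

$$
F_k(x_{j-1})-F_k(x_j)\ge\tfrac12\tau_j\big(|p_j|^2+|w_j|^2\big),\qquad |p_j|\ge|w_j|\ge|p_{j+1}| .\tag{9}
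$$

*Proof.* Add (3) to the gradient inequality at $x_{j-1}$, and use $p_j-\nabla F_k(x_{j-1})\in N_X(x_j)$. This gives

$$
\begin{aligned}
F_k(x)-F_k(x_j)&\ge\nabla F_k(x_{j-1})\cdot(x-x_j)+\tau_jd_j\cdot p_j+\tfrac12\tau_j|d_j|^2\\
&\ge p_j\cdot(x-x_j)+\tfrac12\tau_j\big(|w_j|^2-|p_j|^2\big),
\end{aligned}
$$

which is (8). The choices $x=x_{j-1}$ and $x=x_j$ yield the first two inequalities in (9). For the third, compare (2) with the identity $x_j=\Pi_X\big(x_j+\tau_{j+1}(w_j-\nabla F_k(x_j))\big)$, and use that $\Pi_X$ is nonexpansive. ∎

Suppose that (1) fails at $x_{j-1}$. A step size can be found by the following *search*, begun at $\tau=\tau_{j-1}$, where $\tau_0=\bar\tau$. Write $w(\tau)$ and $u(\tau)$ for the trial values of $w_j$ and $u_k(x_j)$.

> (a) While (3) fails, halve $\tau$.
>
> (b) If (4) holds, accept $\tau$. Otherwise replace $\tau$ by a smaller positive value with $\sigma_k|u(\tau)|\le|w(\tau)|\le\sigma_{k+1}|u(\tau)|$, and return to (a).

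We assume from now on that the steps are chosen in this way.

**Proposition 2.** *The search is well defined and finite. If an inner loop is infinite, then $y^k$ solves (D) and the points $x_j$ converge weakly to a solution of (P). If $y^k$ does not solve (D) and $\sigma_k<\sigma_{k+1}$, the value in (b) is found by finitely many bisections.*

*Proof.* As $\tau\downarrow0$, the vectors $w(\tau)$ stay bounded and their weak cluster points lie in $\nabla F_k(x_{j-1})+N_X(x_{j-1})$. Thus $|w(\tau)|>\sigma_{k+1}|u(\tau)|$ for small $\tau$, and the value in (b) exists by continuity. If $\sigma_k<\sigma_{k+1}$, an infinite bisection would converge to some $\tau>0$ with $w(\tau)=0$ and $u(\tau)=0$. By (7), $y^k$ would then solve (D).

Next suppose that $\nabla F_k$ has Lipschitz constant at most $1/\tau_j$ on a ball containing $x_{j-1}$ and $x_{j-1}+\tau_jd_j$. The function $\psi(x)=F_k(x)-\nabla F_k(x_j)\cdot x$ is minimized at $x_j$, so

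$$
\psi(x_j)\le\psi(x_{j-1}+\tau_jd_j)\le\psi(x_{j-1})-\tfrac12\tau_j|d_j|^2 .
$$

This is (3). Hence (3) holds for all $\tau\le\hat\tau$, where $\hat\tau>0$ can be chosen locally uniformly in $(x_{j-1},y^k)$. So the search is finite. If a value produced in (b) is accepted, the inner loop ends. It follows that every step except the last satisfies

$$
\tau_j\ge\min\{\tau_{j-1},\hat\tau/2\}.\tag{10}
$$

Now let the inner loop be infinite. If $\sum\tau_j<\infty$, then $x_j$ converges in norm by (9), and (10) gives a contradiction. So $\sum\tau_j=\infty$. Since $F_k$ is bounded below on $X$ by (6), it follows from (9) that $w_j\to0$. By (4), $u_k(x_j)\to0$ as well.

By (6), the decreasing values $F_k(x_j)$ are therefore all at least $f^*$. Then (8) shows that $|x_j-x^*|$ is nonincreasing for every solution $x^*$ of (P). By (7) and the weak-strong closedness of $\partial\varphi$, each weak cluster point of $\{x_j\}$ forms a Kuhn–Tucker pair with $y^k$. Opial's argument [15] gives weak convergence. ∎

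## 3. A LYAPUNOV FUNCTION FOR THE MULTIPLIER METHOD

For $k\ge1$ put
$$u^k=u_{k-1}(x^k),\qquad \rho_k=|u^k|,\qquad z^k=(x^k,y^k).$$
Let $v^k$ be the element of least norm in $\nabla F_{k-1}(x^k)+N_X(x^k)$. Let $T_k$ be the sum of the step sizes used in passing from $x^k$ to $x^{k+1}$.

If some $\rho_k$ is zero, then $z^k\in Z$ by (1) and (7). If some inner loop is infinite, Proposition 2 applies. *We set these two cases aside for the rest of the paper.*

Multiplying $f_0,\dots,f_m$ by $\theta c$, and dividing $c$ and all step sizes by the same number, does not change the iterates. In this section and in all later proofs we may therefore suppose that

$$
\theta c=1,\qquad c=1+\beta,\quad\text{where }\beta=\theta^{-1}-1\ge0 .
$$

Then $y^k=y^{k-1}+u^k$, and

$$
(v^k,\,-y^k-\beta u^k)\in\partial\varphi(x^k,u^k),\qquad|v^k|\le\sigma_k\rho_k .\tag{11}
$$

Define

$$
h_k=f_0(x^k)+y^k\cdot u^k+\tfrac12\beta\rho_k^2-f^*=F_{k-1}(x^k)+\tfrac12\rho_k^2-f^* .
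$$

The subgradient inequality in (11) says that for all $(x,u)$,

$$
\varphi(x,u)+y^k\cdot u+\tfrac12\beta|u|^2-f^*\ge h_k+v^k\cdot(x-x^k)+\tfrac12\beta|u-u^k|^2 .\tag{12}
$$

Fix $z^*=(x^*,y^*)\in Z$, and put $\xi_k=|x^k-x^*|$ and $\eta_k=|y^k-y^*|$. From $f_0(x^k)+y^*\cdot u^k\ge f^*$, and from (12) at $(x^*,0)$, we get

$$
(y^k-y^*)\cdot u^k+\tfrac12\beta\rho_k^2\le h_k\le\sigma_k\rho_k\xi_k .\tag{13}
$$

Consequently

$$
\eta_k^2-\eta_{k-1}^2\le2h_k-(1+\beta)\rho_k^2 .\tag{14}
$$

**Proposition 3.** *For $k\ge1$ one has $\rho_{k+1}\le\rho_k$ and*

$$
\rho_{k+1}^2\le h_{k+1}-h_k+2\sigma_k^2T_k\rho_k^2+2(\rho_k^2-\rho_{k+1}^2).\tag{15}
$$

*Proof.* We use the change of variables of [4], replacing $x$ by $\sigma_kx$. This multiplies distances by $\sigma_k$, divides gradients by $\sigma_k$, and multiplies step sizes by $\sigma_k^2$. So in this proof and the next we may take $\sigma_k=1$ and $\tau_j\le 0.01$. Abbreviate

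$$
\rho=\rho_k,\quad\rho_+=\rho_{k+1},\quad\Delta=\rho^2-\rho_+^2,\quad h=h_k,\quad h_+=h_{k+1}.
$$

For the inner loop put

$$
t_j=\tau_1+\dots+\tau_j,\qquad t=t_N,\qquad e_j=F_k(x_j)-f^*,\qquad b_j=|u_k(x_j)|^2+\beta|u_k(x_j)-u^k|^2 .
$$

Then $e_N=h_+-\frac12\rho_+^2$ and $b_N\ge\rho_+^2$. Minimizing the quadratic that defines $b_j$ gives $b_j\ge(1-\theta)\rho^2$. By (9), and by (4) at $j=N$,

$$
|p_j|\ge|w_j|\ge\rho_+\qquad(1\le j\le N).\tag{16}
$$

Taking $u=u^k$ in (5) gives $e_0\le h+\frac12\rho^2$. Together with (12), (9) and $|v^k|\le\rho$, this yields

$$
h-\rho\sum_{i\le j}\tau_i|p_i|+\tfrac12b_j\ \le\ e_j\ \le\ h+\tfrac12\rho^2-\tfrac12\sum_{i\le j}\tau_i\big(|p_i|^2+|w_i|^2\big).\tag{17}
$$

Comparing the two ends,

$$
\sum_{i\le j}\tau_i\Big[(|p_i|-\rho)^2+|w_i|^2-\rho^2\Big]\le\rho^2-b_j .\tag{18}
$$

At $j=N$, (16) and (18) give $\sum\tau_i(|p_i|-\rho)^2\le(1+t)\Delta$. Hence $\Delta\ge0$.

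Let $\zeta=\rho\tau_1\max\{|p_1|-\rho,0\}$, with $\tau_1=\zeta=0$ if $N=0$. At $j=1$, (18) gives $\tau_1(|p_1|-\rho)^2\le(1+\tau_1)\rho^2$. With the estimate just obtained at $j=N$, we have

$$
\zeta^2\le\tau_1(1+t)\rho^2\Delta,\qquad\zeta\le0.101\,\rho^2 .\tag{19}
$$

By (9) and (16),
$$\sum_{i\le j}\tau_i(|p_i|-|w_i|)\le\tau_1(|p_1|-\rho_+).$$
Using also $\rho(\rho-\rho_+)\le\Delta$, then $\rho|w_i|\le\rho^2+\frac12(|w_i|^2-\rho^2)$, and then (18), we get

$$
\rho\sum_{i\le j}\tau_i|p_i|\le\zeta+\tau_1\Delta+\rho^2t_j+\tfrac12(\rho^2-b_j).
$$

The left half of (17) now becomes

$$
e_j\ge h-\tfrac12\rho^2+b_j-\rho^2t_j-\zeta-\tau_1\Delta .\tag{20}
$$

Set
$$\omega=h-h_++(1-t)\rho_+^2=h-e_N+(\tfrac12-t)\rho_+^2 .$$
At $j=N$, the right half of (17) with (16), and (20), give respectively

$$
-\tfrac12\Delta\le\omega\le(1+t)\Delta+\zeta .\tag{21}
$$

By (19) and $\tau_1\le t$, we have $\zeta\le\frac12(1+t)\Delta+\frac12t\rho^2$. Therefore

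$$
\rho_+^2=h_+-h+t\rho_+^2+\omega\le h_+-h+2t\rho^2+2\Delta . \qquad∎
$$

The next definition has a simple motivation. A multiplier step raises $h$ by roughly $\rho^2$ and changes $\eta^2$ by at most about $2h$. A gradient step taken near the tolerance lowers $h$ by roughly $\tau\sigma^2\rho^2$ and changes $\sigma^2\xi^2$ by at most about $-2\tau\sigma^2h$. In both cases $\sigma^2\xi^2+\eta^2$ grows no faster than $h^2/\rho^2$, so the difference of the two should nearly decrease.

To make this precise, define

$$
\begin{aligned}
q_k&=h_k/\rho_k-\rho_k/4,&\quad \kappa&=0,&&\text{if }\theta\le1/2,\\
q_k&=h_k/\rho_k,&\quad \kappa&=5/6,&&\text{if }\theta>1/2,
\end{aligned}
$$

and

$$
W_k=\sigma_k^2\xi_k^2+\eta_k^2-q_k^2 .
$$

The number $q_k$ does not depend on the choice of $z^*$. Since $\beta\ge1$ when $\theta\le1/2$, (13) gives

$$
-\eta_k\le q_k\le\sigma_k\xi_k,\qquad\text{and hence}\qquad W_k\ge0 .\tag{22}
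$$

**Proposition 4.** *For $k\ge1$,*

$$
\sigma_k^2\xi_{k+1}^2+\eta_{k+1}^2-q_{k+1}^2+\tfrac1{10}\sigma_k^2T_k\rho_{k+1}^2
\le W_k+\kappa q_k^2\Big(1-\frac{\rho_{k+1}^2}{\rho_k^2}\Big)+10(\rho_k+|q_k|)(\rho_k-\rho_{k+1}).\tag{23}
$$

*Proof.* Keep the notation and scaling of the preceding proof. Define a step function on $(0,t]$ by

$$
g(s)=e_j-e_N-(t-t_j)\rho_+^2\qquad(t_{j-1}<s\le t_j).
$$

By (9) and (16), $g\ge0$. By (20), together with $b_j\ge(1-\theta)\rho^2$ and $t_j\le s+\tau_1$,

$$
g(s)\ge\omega+\tfrac12\Delta-\theta\rho^2-\zeta-(t_j+\tau_1)\Delta\ge\omega-\theta\rho^2-\zeta-s\Delta .
$$

Sum (8) with $x=x^*$, using (6), (16) and the identity $\sum[2\tau_j(t-t_j)+\tau_j^2]=t^2$. For any $S\in[0,t]$ we obtain

$$
\begin{aligned}
\xi_{k+1}^2-\xi_k^2&\le-2te_N-t^2\rho_+^2-2\int_0^tg(s)\,ds\\
&\le-2te_N-t^2\rho_+^2-2S(\omega-\theta\rho^2-\zeta)+S^2\Delta .
\end{aligned}
$$

By (14), $\eta_{k+1}^2-\eta_k^2\le2e_N-\beta\rho_+^2$. Put $\lambda=h/\rho^2$. Then

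$$
2(1-t)e_N-t^2\rho_+^2=\frac{h_+^2-(h-\omega)^2}{\rho_+^2}-t\rho_+^2,
$$

$$
\frac{(h-\omega)^2}{\rho_+^2}\ge2\lambda(h-\omega)-\lambda^2\rho_+^2=\frac{h^2}{\rho^2}+\lambda^2\Delta-2\lambda\omega .
$$

Combining these relations gives

$$
\Big(\xi_{k+1}^2+\eta_{k+1}^2-\frac{h_+^2}{\rho_+^2}\Big)-\Big(\xi_k^2+\eta_k^2-\frac{h^2}{\rho^2}\Big)\le E-(t+\beta)\rho_+^2,\tag{24}
$$

where

$$
E=2(\lambda-S)\omega-(\lambda^2-S^2)\Delta+2S(\theta\rho^2+\zeta).
$$

It remains to choose $S$. If $\lambda\le0$, take $S=0$. Then $E\le|\lambda|\Delta$ by (21). If $\lambda>0$, we shall take $S\le\min\{\lambda,t\}$. Then (21) gives

$$
E\le(\lambda-S)(2t-\lambda-S)\Delta+2S\theta\rho^2+2\lambda\zeta+2\lambda\Delta .\tag{25}
$$

*The case $\theta\le1/2$.* For $\lambda>0$ take $S=\min\{\lambda,t\}$. The first term in (25) is then $-(\lambda-S)^2\Delta$. Either $S=\lambda$ or $S=t$, so (19) yields

$$
2(\lambda-S)\zeta\le(\lambda-S)^2\Delta+0.01(1+S)\rho^2,\qquad2S\zeta\le0.202\,S\rho^2 .
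$$

Also $S\rho^2\le t\rho_+^2+\lambda\Delta$. Hence, whatever the sign of $\lambda$,

$$
E\le(1.25\,t+0.01)\rho_+^2+(3.25|\lambda|+0.01)\Delta .
$$

Now $-q_k^2=-h^2/\rho^2+h/2-\rho^2/16$. By (21),

$$
\tfrac12(h_+-h)+\tfrac1{16}\Delta\le\tfrac12(1-t)\rho_+^2+\tfrac12\Delta .
$$

Add this to (24) and use $\beta\ge1$. The result is

$$
\xi_{k+1}^2+\eta_{k+1}^2-q_{k+1}^2-W_k\le-\tfrac14t\rho_+^2+4(1+|\lambda|)\Delta .
$$

This implies (23), because $\Delta\le2\rho(\rho-\rho_+)$ and $|\lambda|\rho\le|q_k|+\rho/4$.

*The case $\theta>1/2$.* Here $q_k=\lambda\rho$. By (24), it suffices to prove

$$
E\le\tfrac56\lambda^2\Delta+0.9\,t\rho_+^2+5(1+|\lambda|)\Delta .\tag{26}
$$

We may assume $\lambda>0$. There are three possibilities.

(i) If $t\le1$, take $S=0$. Since $\tau_1(1+t)\le1.01\,t$, (19) gives $2\lambda\zeta\le\frac32\lambda^2\Delta+0.7\,t\rho^2$. So

$$
E\le\tfrac12\lambda^2\Delta+0.7\,t\rho_+^2+(0.7+4\lambda)\Delta .
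$$

(ii) If $t>1$ and $\lambda\le0.4\,t$, take $S=\lambda$. By (19),

$$
E\le2.21\,\lambda\rho^2+2\lambda\Delta\le0.9\,t\rho_+^2+4.21\,\lambda\Delta .
$$

(iii) If $t>1$ and $\lambda>0.4\,t$, take $S=0.4\,t$. Then

$$
(\lambda-S)(2t-\lambda-S)=-\lambda^2+2\lambda t-0.64\,t^2\le\tfrac9{16}\lambda^2 .
$$

Since $\tau_1(1+t)\le0.02\,t$, (19) gives $2\lambda\zeta\le\frac14\lambda^2\Delta+0.08\,t\rho^2$. So

$$
E\le\tfrac{13}{16}\lambda^2\Delta+0.88\,t\rho^2+2\lambda\Delta\le\tfrac{13}{16}\lambda^2\Delta+0.88\,t\rho_+^2+4.2\,\lambda\Delta .
$$

Each of these implies (26). ∎

The function $W_k$ is not coercive. It still controls the iterates, because whichever of $\xi_k,\eta_k$ it fails to bound has not increased in the preceding step. As in [4], write
$$|(x,y)|_\sigma=(\sigma^2|x|^2+|y|^2)^{1/2}.$$

**Proposition 5.** *There is a constant $C$, depending only on $\sigma/\sigma_0$, with the following properties. Let $k\ge1$ and $z^*\in Z$, and put $R^2=|z^k-z^*|_\sigma^2+\rho_k^2$.*

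*(a) For all $l\ge k$,*

$$
|z^l-z^*|_\sigma^2+\sigma^2\sum_{i=k}^{l-1}T_i\rho_{i+1}^2\le CR^2(\rho_k/\rho_l)^{2\kappa}.
$$

*(b) There is a first index $k'>k$ with $\rho_{k'}<\rho_k/2$. It satisfies*

$$
k'-k\le CR^2/\rho_k^2,\qquad |z^l-z^*|_\sigma^2\le CR^2\quad(k\le l\le k').
$$

*Proof.* Define $M_k=R^2$ and

$$
M_l'=M_l\Big[1+\kappa\Big(1-\frac{\rho_{l+1}^2}{\rho_l^2}\Big)+20\,\frac{\rho_l-\rho_{l+1}}{\rho_k}\Big],\qquad M_{l+1}=\frac{\sigma_{l+1}^2}{\sigma_l^2}M_l' .
$$

We claim that for $l\ge k$,

$$
W_l+\rho_l^2+\tfrac1{10}\sum_{i=k}^{l-1}\sigma_i^2T_i\rho_{i+1}^2\le M_l,\qquad\sigma_l^2\xi_l^2\le M_l,\qquad\eta_l^2\le M_l .\tag{27}
$$

This is clear for $l=k$. Suppose it holds for $l$. Then $q_l^2\le M_l$ by (22), and $\rho_l^2\le\rho_k^2\le M_l$. So $\rho_l+|q_l|\le2M_l/\rho_k$, and (23) gives

$$
\sigma_l^2\xi_{l+1}^2+\eta_{l+1}^2-q_{l+1}^2+\rho_{l+1}^2+\tfrac1{10}\sum_{i=k}^{l}\sigma_i^2T_i\rho_{i+1}^2\le M_l' .\tag{28}
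$$

We first show that $\sigma_l^2\xi_{l+1}^2\le M_l'$.

- If $q_{l+1}\le\rho_{l+1}/2$, then $q_{l+1}^2\le\eta_{l+1}^2+\rho_{l+1}^2$ by (22), and (28) applies.
- Otherwise $h_{l+1}>\rho_{l+1}^2/2$, that is, $F_l(x^{l+1})>f^*\ge F_l(x^*)$. Then $\xi_{l+1}\le\xi_l$ by (8) and (9).

This bound and (28) give the first two inequalities of (27) for $l+1$. For the third, note that $\eta_{l+1}^2\le W_{l+1}$ by (22) if $q_{l+1}\ge0$, while $\eta_{l+1}\le\eta_l$ by (14) if $q_{l+1}<0$. The claim is proved.

Now

$$
M_l\le e^{20}\Big(\frac{\sigma}{\sigma_0}\Big)^2R^2\prod_{i=k}^{l-1}\Big[1+\kappa\Big(1-\frac{\rho_{i+1}^2}{\rho_i^2}\Big)\Big].
$$

The $i$-th factor is at most $(\rho_i/\rho_{i+1})^{2\kappa}$. Since $W_l\ge0$, this gives (a). Each factor is also at most 2. Applying this to the last factor shows that $M_l$ is at most a constant times $R^2$ whenever $\rho_{l-1}\ge\rho_k/2$. This gives the distance bound in (b).

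Finally, suppose $\rho_l\ge\rho_k/2$. Summing (15) gives

$$
\tfrac14(l-k)\rho_k^2\le h_l-h_k+8\sum_{i=k}^{l-1}\sigma_i^2T_i\rho_{i+1}^2+2\rho_k^2 .
$$

Since $|h_i|\le\rho_i|q_i|+\rho_i^2/4$, the right side is at most a constant times $R^2$ by (22) and (27). So $k'$ exists and satisfies the stated bound. ∎

## 4. APPLICATION TO GLOBAL CONVERGENCE

The single number $\rho_k$ controls both kinds of error. Every constraint of (P) is violated at $x^k$ by at most $\rho_k$, and the stationarity error $|v^k|$ is at most $\sigma\rho_k$.

**Theorem 1.** *Suppose that (P) has a Kuhn–Tucker pair, and let the truncated multiplier method be executed with any $\theta\in(0,1]$. Then $\{\rho_k\}$ is nonincreasing, and*

$$
\rho_k=O(k^{-3/11}),\qquad f_0(x^k)\to f^* .
$$

*Every weak cluster point of $\{x^k\}$ solves (P), and every cluster point of $\{y^k\}$ solves (D). If the optimal set of (D) is bounded, so is $\{y^k\}$.*

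*Proof.* Monotonicity is in Proposition 3. Fix $z^*\in Z$. By Proposition 5(a),

$$
|z^k-z^*|_\sigma=O(\rho_k^{-\kappa}).\tag{29}
$$

Put $k_0=1$ and $k_{i+1}=k_i'$, as in Proposition 5(b). Then $k_{i+1}-k_i=O(\rho_{k_i}^{-2-2\kappa})$. The numbers $\rho_{k_i}$ decrease at least geometrically. So for $k_i\le k<k_{i+1}$,

$$
k\le k_{i+1}=O(\rho_{k_i}^{-2-2\kappa})=O(\rho_k^{-2-2\kappa}).\tag{30}
$$

Since $\kappa\le5/6$, this gives the rate.

Because $\kappa<1$, (29) implies $\rho_k|z^k|_\sigma\to0$. Then $h_k\to0$ by (13), and $f_0(x^k)\to f^*$ by the definition of $h_k$. Weak lower semicontinuity gives the assertion about $\{x^k\}$.

Let $\hat y^k=y^k+\beta u^k$, which is feasible for (D). For each $x\in X$, (11) gives

$$
\ell(x,\hat y^k)\ge f^*+h_k+\tfrac12\beta\rho_k^2+v^k\cdot(x-x^k),
$$

and the right side tends to $f^*$. Hence every cluster point of $\{y^k\}$ solves (D).

If $\{y^k\}$ is unbounded, pass to a subsequence with $|\hat y^k|\to\infty$ and $\hat y^k/|\hat y^k|\to d$. The same inequality shows that $\sum d_if_i\ge0$ on $X$. The ray from $y^*$ in the direction $d$ then consists of solutions of (D). ∎

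**Theorem 2.** *Suppose that (P) has a Kuhn–Tucker pair, and let the truncated multiplier method be executed with $\theta\le1/2$. Then there is a pair $(x^\infty,y^\infty)\in Z$ such that $x^k\to x^\infty$ weakly and $y^k\to y^\infty$. Moreover,*

$$
\rho_k=O(k^{-1/2}),\qquad|f_0(x^k)-f^*|=O(\rho_k).
$$

*If the gradients $\nabla f_i$ are Lipschitz on bounded sets, the first $k$ iterations contain $O(\rho_k^{-2})$ gradient steps in all.*

Here and below, gradient steps are the accepted steps (2). Rejected trial points of the search are not counted.

*Proof.* Now $\kappa=0$. So $\{z^k\}$ is bounded by (29), and the two rates follow from (30) and (13).

By (22), $\{q_k\}$ is bounded. By (23), $W_{k+1}-W_k$ is then at most a constant times
$$(\sigma_{k+1}^2-\sigma_k^2)+(\rho_k-\rho_{k+1}),$$
which is summable. Since $W_k\ge0$, the sequence $\{W_k\}$ converges. Therefore

$$
|z^k-z^*|_\sigma^2-q_k^2\quad\text{converges for every }z^*\in Z .
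$$

Let $z'$ and $z''$ be weak cluster points of $\{z^k\}$. By Theorem 1 they belong to $Z$. Subtract the two corresponding sequences. The term $q_k^2$ cancels, so $\langle z^k,z'-z''\rangle_\sigma$ converges. Evaluating this limit along the two subsequences gives $z'=z''$. Thus $\{z^k\}$ converges weakly.

For the step count, (8) with $x=x^{k+1}$ shows that the inner iterates satisfy

$$
|x_j-x^{k+1}|\le|x^k-x^{k+1}| .\tag{31}
$$

They therefore lie in one bounded set, and a single $\hat\tau$ serves in (10). So iteration $i$ contains $O(1+T_i)$ steps. Finally, $k+\sum_{i<k}T_i=O(\rho_k^{-2})$ by (30) and Proposition 5(a). ∎

## 5. APPLICATION TO PROBLEMS WITH AN ERROR BOUND

Say that (P) has an *error bound of order* $\nu\in(0,1]$ if there are $a,\varepsilon>0$ such that

$$
(v,-y)\in\partial\varphi(x,u),\quad|(v,u)|\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}\big((x,y),Z\big)\le a\,|(v,u)|^\nu .\tag{32}
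$$

When $H$ is finite-dimensional, this covers the following cases.

- It holds with $\nu=1$ if $T_S^{-1}$ has a finite Lipschitz constant at the origin. By Proposition 2 of [4], this is so for almost every perturbation of the linear cost and the right-hand sides for which a Kuhn–Tucker pair exists.
- It holds with $\nu=1$ for all solvable linear and convex quadratic programs, by Robinson's theorem [16] that polyhedral multifunctions are locally upper Lipschitz.
- It holds with some $\nu>0$ if the data are semialgebraic and $Z$ is bounded. In that case $T_S^{-1}$ is locally bounded and upper semicontinuous at the origin. The largest distance in (32) is then a semialgebraic function of $\varepsilon$ tending to zero, so it is bounded by a multiple of a power of $\varepsilon$.

**Theorem 3.** *Suppose that (P) has a Kuhn–Tucker pair and an error bound of order $\nu$. Let the truncated multiplier method be executed with any $\theta\in(0,1]$. Then $z^k$ converges in norm to some $z^\infty\in Z$, and*
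$$|z^k-z^\infty|_\sigma=O(\rho_k^\nu).$$
*If $\nu=1$, there is an integer $K$ such that $\rho_{k+K}\le\rho_k/2$ for all large $k$, and the first $k$ iterations contain $O(\log(1/\rho_k))$ gradient steps in all.*

*Proof.* By Theorem 1, $\rho_k\to0$. So (11) and (32) give $\operatorname{dist}(z^k,Z)=O(\rho_k^\nu)$. Apply Proposition 5(b) with $z^*$ the point of $Z$ nearest to $z^k$. It gives

$$
|z^l-z^k|_\sigma=O(\rho_k^\nu)\quad(k\le l\le k'),\qquad k'-k=O(\rho_k^{2\nu-2}).
$$

Repeat this from $k'$, then from $(k')'$, and so on. The residual is at least halved each time, so
$$\sup_{l\ge k}|z^l-z^k|_\sigma=O(\rho_k^\nu).$$
This proves norm convergence with the stated estimate. For $\nu=1$ the differences $k'-k$ are bounded, which gives $K$. In particular $k=O(\log(1/\rho_k))$.

It remains to count the steps when $\nu=1$. Consider the inner loop of iteration $k$, with $k$ large. We use $e_j$ and $t_j$ as in §3, but without rescaling $x$.

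By (9), the steps with $|w_j|\ge2\sigma_k\rho_k$ come first. By (18), their sizes add up to at most $1/(3\sigma_k^2)$.

For each later step, (4) gives $\sigma_k|u_k(x_j)|\le|w_j|<2\sigma_k\rho_k$. By (7) and (32), some $(x^*,y^*)\in Z$ lies within $O(|w_j|)$ of $(x_j,y^k)$. By (6) and convexity,

$$
-|y^k-y^*|\,|u_k(x_j)|\le e_j\le|w_j|\,|x_j-x^*| .
$$

So $|e_j|\le C_1|w_j|^2$, with $C_1$ independent of $j$ and $k$. For two such steps $j<i$, (9) gives

$$
(t_i-t_j)|w_i|^2\le e_j-e_i\le2C_1|w_j|^2 .
$$

Thus $|w_j|$ is at least halved whenever the accumulated step size grows by $8C_1$. It never falls below $\sigma_k\rho_{k+1}$, and no step exceeds $\bar\tau$. Hence

$$
T_k=O\big(1+\log(\rho_k/\rho_{k+1})\big).
$$

By (31), the inner iterates tend to $x^\infty$ uniformly as $k\to\infty$. So a single $\hat\tau$ serves in (10) for large $k$, and iteration $k$ contains $O(1+T_k)$ steps. Summing over the iterations completes the proof. ∎

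**Remark.** For $\theta>1/2$ and problems without an error bound, we have not proved that $\{z^k\}$ is bounded, only that it satisfies (29). The constants $1/100$ and $5/6$ have not been optimized. The argument uses (8), so it does not cover Newton or conjugate gradient inner solvers. It also uses the values of the Lagrangian, so it does not cover the variational inequalities treated in [4].
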